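# The Price of ε-Exploration in Multi-Agent Thompson Sampling: Tight Regret Bounds on Every Connected Hypergraph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how little exploration Thompson sampling can afford in multi-agent bandits with $\rho$ groups and $A_{\rm loc}$ local arms. The ε-MATS algorithm of Jin, Hsu, Chang and Xu (2024) samples each local arm from a posterior with probability $\epsilon$ and uses its estimated mean otherwise. Their regret bound contains a factor $(C/\epsilon)^\rho$, and they asked whether ε-MATS can match the algorithm that always samples. We determine the true dependence on $\epsilon$. For fixed $\rho$ and posterior variance scale $c\ge1$, on every connected hypergraph, and for all horizons $T$ above an explicit polynomial threshold, the worst-case regret is
$$\tilde\Theta\Big(\sqrt{(A_{\rm loc}+\epsilon^{-\kappa})\,T}\Big),\qquad \kappa=\max_{r=1,3,5,\dots}\Big\{r-\frac{c(r^2-1)}{2\rho}\Big\}.$$
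The exponent $\kappa$ equals $1$ exactly when $c\ge\rho/2$, and it is at least $\rho/2$ for the uninflated posterior. For the tuning $c=\log T$ and arbitrary $\rho$, we also find the best factor that can replace $(C/\epsilon)^\rho$, up to a constant in its exponent.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls arms with unknown mean rewards. In the multi-agent version (MAMAB), each of $m$ agents picks an arm, and the agents form $\rho$ possibly overlapping groups. Every group returns a reward that depends on the choices of its members, called its local arm. There are exponentially many joint arms, but the number $A_{\rm loc}$ of local arms is small when the groups are small.

Multi-agent Thompson sampling (MATS; Verstraeten et al., 2020) draws one posterior sample per local arm and pulls the joint arm with the largest sum. Jin et al. (2024) introduced ε-MATS, which draws each sample only with probability $\epsilon$. With the posterior variance multiplied by $c=\log T$, they gave a worst-case regret bound of order
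$$\tilde O\Big(\rho\sqrt{\big(A_{\rm loc}+(C/\epsilon)^\rho\big)T}\Big).\tag{1}$$
Their experiments favor small $\epsilon$ while (1) favors $\epsilon=1$, and they left open whether ε-MATS can attain the bound of MATS. Neither of their lower bounds addresses the dependence on $\epsilon$. One is a bound $\Omega(\sqrt{A_{\rm loc}T/\rho})$ for all policies, and the other is a bound exponential in $\rho$ for $c=\epsilon=1$.

For one agent with $K$ arms, $\epsilon=1/K$ suffices for minimax optimality, so one posterior draw per round is enough on average (Jin et al., 2023). With several groups, the errors of $\rho$ estimates add up. The algorithm can offset them with a few large perturbations or with many small ones. The first route needs unlikely Gaussian values, and the second needs many successful coin flips. We show that this trade-off determines the regret, whatever the shape of the connected hypergraph.

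**Main contributions.**

- We prove a lower bound for ε-MATS on every connected hypergraph, including the binary chains used as benchmarks, and an upper bound with the same power of $\epsilon$. We do this for both the worst-case and the gap-dependent regret. At $c=1$, the gap-dependent term $\epsilon^{-\rho}/\Delta_{\min}$ is unavoidable.
- We answer the question of Jin et al. (2024). For fixed $\rho$, ε-MATS matches the rate of MATS if and only if $\epsilon\gtrsim A_{\rm loc}^{-1/\kappa}$, up to logarithms. One draw per round suffices if and only if $c\ge\rho/2$.
- For $c=\log T$, we replace $(C/\epsilon)^\rho$ in (1) by $\min\{C^\rho/\epsilon,\,e^{C\Phi}\}$ for an explicit $\Phi(\rho,\epsilon)$, and we show that the order of $\Phi$ is optimal. This order is $\sqrt\rho$ for constant $\epsilon$ and $\rho^{2/3}\log^{1/3}\rho$ for $\epsilon=1/\rho$.

Appendix A discusses earlier work and the ideas we take from it.

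## 2 Preliminary and Background

Each agent has finitely many arms, at least two, and belongs to at least one of $\rho$ nonempty groups. A *joint arm* assigns an arm to every agent. A *local arm* is a group together with an assignment of arms to its members. We identify a joint arm $a$ with the set of its $\rho$ local arms. Note that $A_{\rm loc}\ge2\rho$. The hypergraph is *connected* if every partition of the agents into two nonempty parts splits some group.

The $s$-th pull of local arm $j$ returns $X_{j,s}$. These variables are independent, and identically distributed for each $j$. They have mean $\mu_j\in[-1,1]$ and are 1-subgaussian, meaning $\mathbb E e^{x(X_{j,s}-\mu_j)}\le e^{x^2/2}$ for all real $x$. In round $t$, the learner pulls a joint arm $a_t$ and observes its $\rho$ local rewards.

Write $\mu_a=\sum_{j\in a}\mu_j$, let $\mathbf 1$ be an optimal joint arm, and put $\Delta_a=\mu_{\mathbf 1}-\mu_a$. The smallest positive gap is $\Delta_{\min}$, and the regret is
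$$R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

We assume $T\ge\max\{3,A_{\rm loc}\}$ and write $\ell=\log T$. The letter $C$ denotes a universal constant that may change from line to line.

**Remark.** Some bound on the means is necessary because the algorithm starts all estimates at zero. If two arms pay $x$ and $x+1$ and $x$ is huge, then with high probability it keeps the first arm it pulls for all $T$ rounds.

## 3 The ε-Exploring Multi-Agent Thompson Sampling Algorithm

The parameters are $\epsilon\in(0,1]$ and $c\ge1$. Let $n_j(t)$ count the pulls of $j$ before round $t$, and set $\sigma_j(t)=(n_j(t)+1)^{-1/2}$. In round $t$, ε-MATS forms
$$\theta_j(t)=\hat\mu_{j,n_j(t)}+\xi_j(t),\qquad \xi_j(t)=\sqrt c\,\sigma_j(t)B_j(t)G_j(t),$$
where all $B_j(t)\sim\mathrm{Bernoulli}(\epsilon)$ and $G_j(t)\sim\mathcal N(0,1)$ are independent. It pulls a maximizer of $\theta_a(t)=\sum_{j\in a}\theta_j(t)$, with any tie-breaking rule. It needs $\epsilon A_{\rm loc}$ Gaussian draws per round on average. The case $\epsilon=1$ is MATS.

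Jin et al. (2024) use two estimates, both with $\hat\mu_{j,0}=0$:

- The *posterior mean* $\hat\mu_{j,s}=\frac1{s+1}\sum_{i\le s}X_{j,i}$ appears in their analysis of $c=1$.
- The *plain average* $\hat\mu_{j,s}=\frac1s\sum_{i\le s}X_{j,i}$ appears in their pseudo-code.

Theorems 2, 3 and 4 below hold for both. Theorem 1 is sensitive to constant factors in the variance, and we prove it for the posterior mean.

## 4 Finite-Time Frequentist Regret Analysis

Put $L=\log(1/\epsilon)$ and $\gamma=\rho/c$. For $x>0$, define
$$\kappa(x)=\max_{r=1,3,5,\dots}\Big\{r-\frac{r^2-1}{2x}\Big\}.$$
The expression in braces equals $\frac x2+\frac{1-(r-x)^2}{2x}$, so $r=2\lceil x/2\rceil-1\le\lceil x\rceil$ is a maximizer. It follows that $\kappa(x)=1$ exactly when $x\le2$, and that $\kappa(x)\ge x/2$ with equality at even integers.

### 4.1 Finite-Time Frequentist Regret Bounds of ε-MATS

**Theorem 1.** For every $c\ge1$, on every hypergraph and instance, ε-MATS with the posterior mean satisfies:

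1. $\displaystyle R_T\le C\sqrt{c\rho A_{\rm loc}T\ell}+\big(C(1+L)\big)^{\rho+2}\sqrt{c\,\epsilon^{-\kappa(\gamma)}\,T\ell^3}.$

2. $\displaystyle R_T\le\frac{Cc\rho^2\ell A_{\rm loc}+c\,(C\ell)^{\rho+4}\epsilon^{-\kappa(2\gamma)}}{\Delta_{\min}}.$

For $c=\log T$, we also track the dependence on $\rho$. Define $\Phi=L+\phi$, where
$$\phi=\begin{cases}\sqrt{\rho/\epsilon}&\text{if }\rho\epsilon^3\ge1,\\[2pt] \rho^{2/3}\lambda^{1/3},\quad\lambda:=1+\log\dfrac1{\rho\epsilon^3},&\text{if }\rho\epsilon^3<1.\end{cases}$$
In both cases $\phi\ge\sqrt\rho$.

**Theorem 2.** For $c=\log T$, on every hypergraph and instance,
$$R_T\le C\sqrt{\Big(\rho A_{\rm loc}+\min\big\{C^\rho/\epsilon,\ e^{C\Phi}\big\}\Big)T}\,\log T.$$

### 4.2 Technical Challenges and the Proof Outline

We first explain informally where $\kappa$ comes from. Suppose each local arm of $\mathbf 1$ has $n$ pulls, and their total is underestimated by $z\sqrt{\rho/n}$. This has probability about $e^{-u}$, where $u=z^2/2$. A round repairs the deficit with $k$ perturbations with probability about $\epsilon^ke^{-\gamma u/k}$. The best choice of $k$ gives $e^{-H(u)}$, where
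$$H(u)=\min_{k\in\{1,\dots,\rho\}}\{kL+\gamma u/k\}.\tag{2}$$

If $n\approx Te^{-H(u)}$, the deficit survives the whole horizon and hides a gap of order $n^{-1/2}$. Its contribution to the regret is about $\sqrt{Te^{H(u)-2u}}$. The worst $u$ is either zero or a point where $k$ and $k+1$ perturbations are equally good. This produces the odd integer $r=2k+1$.

A proof must overcome three difficulties.

1. **Optimism need not select $\mathbf 1$.** Raising all samples of $\mathbf 1$ may favor another joint arm that shares some of them. We therefore measure progress by pulls of any under-sampled local arm of $\mathbf 1$. This replaces the comparison with pulls of $\mathbf 1$ itself in Jin et al. (2024).
2. **Pull counts are unequal and adaptive.** We bound the normalized deficit over all count vectors at once. The bound keeps the sharp constant in $e^{-z^2/2}$ and has no $\rho\log\log T$ term in the exponent.
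3. **Other joint arms can break the trap.** Since all joint arms are available, the learner can sample parts of $\mathbf 1$ separately. In the lower bound, we use connectivity to penalize every such attempt, and we show that there are too few attempts to repair the deficit.

### 4.3 Lower Bounds on the Worst-Case Regret

Our main lower bound shows that both powers of $\epsilon$ in Theorem 1 are exact.

**Theorem 3.** Fix any connected hypergraph, any $c\ge1$ and any $\epsilon\in(0,1]$.

1. If $T\ge A_{\rm loc}\,\epsilon^{-\lceil\gamma\rceil}$, there is an instance on which ε-MATS has
$$R_T\ge\frac{\sqrt{\big(A_{\rm loc}+(15c\epsilon)^{-\kappa(\gamma)}\big)T}}{C\sqrt{c\rho^3\ell^5}}.$$
2. If $T\ge A_{\rm loc}\,\epsilon^{-\lceil2\gamma\rceil}$, there is an instance on which ε-MATS has
$$R_T\ge\frac{(15c\epsilon)^{-\kappa(2\gamma)}}{Cc\rho^3\ell^5\,\Delta_{\min}}.$$

The horizon conditions imply $L\le\ell$, so Theorems 1–3 give the following characterization.

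**Corollary.** Fix $\rho$. On every connected hypergraph with $\rho$ groups, the worst-case regret of ε-MATS is:

- $\tilde\Theta\big(\sqrt{(A_{\rm loc}+\epsilon^{-\kappa(\rho/c)})T}\big)$ for fixed $c\ge1$, the posterior mean, and $T\ge A_{\rm loc}\epsilon^{-\lceil\rho/c\rceil}$;
- $\tilde\Theta\big(\sqrt{(A_{\rm loc}+\epsilon^{-1})T}\big)$ for $c=\log T$, either estimate, and $T\ge\max\{e^\rho,A_{\rm loc}/\epsilon\}$.

Here $\tilde\Theta$ hides constants and powers of $\log T$ that depend only on the fixed parameters.

Thus, up to logarithms, ε-MATS attains the minimax rate $\sqrt{A_{\rm loc}T}$ exactly when it makes at least $A_{\rm loc}^{1-1/\kappa}$ draws per round:

| $\rho/c$ | $\le2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $\kappa$ | $1$ | $5/3$ | $2$ | $13/5$ | $3$ |
| Draws per round | $1$ | $A_{\rm loc}^{2/5}$ | $A_{\rm loc}^{1/2}$ | $A_{\rm loc}^{8/13}$ | $A_{\rm loc}^{2/3}$ |

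Theorem 3 also applies when $\rho$ grows. Take a binary chain with $\rho=\lceil6\log T\rceil$ edges and $c=\log T$. MATS has regret at most $T^{1/2+o(1)}$ by Theorem 2. With $\epsilon=T^{-1/8}$, ε-MATS has worst-case regret at least $T^{11/16-o(1)}$, which exceeds $\sqrt{T/\epsilon}=T^{9/16}$. So the factor $C^\rho$ in Theorem 2 cannot be dropped, even on chains.

The next theorem shows that the other factor in Theorem 2 is also optimal.

**Theorem 4.** For every $\rho$, there is a hypergraph with $\rho$ groups, each of four two-armed agents, with the following property. If $c=\log T$ and $3\le T\le e^{\Phi/5000}$, then ε-MATS has $R_T\ge\rho T/8$ on some instance with deterministic rewards in $[0,1]$.

Here $A_{\rm loc}=16\rho\le16\Phi^2$. Taking $T=\lfloor e^{\Phi/5000}\rfloor$ shows that any general bound of the form $(\rho\ell)^{O(1)}\sqrt{(A_{\rm loc}+F(\rho,\epsilon))T}$ for this tuning must have $\log F=\Omega(\Phi)$ as $\Phi\to\infty$. Unlike Theorem 3, this example relies on an agent of high degree and on the initial estimates being too low.

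## 5 Conclusion and Future Work

We determined the power of $\epsilon$ in the regret of ε-MATS on every connected hypergraph. Reducing the number of posterior draws and reducing their variance trade off against each other, with a threshold at $c=\rho/2$. When $\kappa>1$, our lower bound comes from a rare event, so it is compatible with the good averages over 50 runs reported by Jin et al. (2024).

Two gaps remain. For growing $\rho$, the prefactors in Theorems 1 and 3 do not match. Also, for constant $c$ and the plain average, we prove only the lower bound.

## Appendix A. Related Works

Bandits on coordination graphs were studied with confidence bounds by Bargiacchi et al. (2018) and with Thompson sampling by Verstraeten et al. (2020). Vannella et al. (2023) derived instance-specific asymptotic lower bounds. The ε-exploring rule is due to Jin et al. (2023, 2024), the closest predecessors of this work.

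MAMAB is a special case of combinatorial semi-bandits. In that setting, Zhang and Combes (2021) proved that Thompson sampling with Beta posteriors can have regret exponential in the dimension. Zhang and Combes (2024) obtained polynomial gap-dependent regret with a boosted Gaussian posterior. Huang et al. (2026) proved a worst-case bound $\tilde O(\rho\sqrt{A_{\rm loc}T})$, in our notation, with inflation of order $\rho\log t$. These algorithms perturb every coordinate in every round, so their analyses do not address $\epsilon$.

We use several existing ideas:

- Charging bad rounds to optimistic ones comes from Agrawal and Goyal (2017). Wang and Chen (2018) and Perrault et al. (2020) applied it to subsets of the optimal action.
- Treating the total perturbation of the optimal action as one Gaussian follows Zhang and Combes (2024).
- Hard instances with two disjoint competing actions appear in Zhang and Combes (2021). Theorem 4 uses the same kind of initial trap as that paper and Jin et al. (2024).
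- Fan and Glynn (2021) showed how rare underestimation of the best arm governs regret tails.

## Appendix B. Table of Notations

| Symbol | Description |
|---|---|
| $\ell,\ L,\ \gamma$ | $\log T,\ \log(1/\epsilon),\ \rho/c$ |
| $X$ | the reward table $(X_{j,s})$ |
| $S_{j,s}$ | $\sum_{i\le s}(\mu_j-X_{j,i})$ |
| $\mathcal F_t$ | σ-field of the whole table and the algorithm's randomness up to round $t$ |
| $W$ | $13\sqrt{c\ell}$ |
| $Q(x)$ | $\mathbb P(\mathcal N(0,1)\ge x)$ |

## Appendix C. Frequentist Regret Analysis of ε-MATS

Define two events:

- $\mathcal G_1$: $|S_{j,s'}-S_{j,s}|\le\sqrt{18\ell(s'-s)}$ for all $j$ and $0\le s<s'\le T$.
- $\mathcal G_2$: $|G_j(t)|\le3\sqrt\ell$ for all $j$ and $t\le T$.

Union bounds give $\mathbb P(\mathcal G_1^c)\le2T^{-6}$ and $\mathbb P(\mathcal G_2^c)\le T^{-5/2}$. Hence $\mathcal G=\mathcal G_1\cap\mathcal G_2$ fails with probability at most $T^{-2}$.

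Both estimates satisfy $|\mu_j-\hat\mu_{j,s}|\le(2|S_{j,s}|+1)/(s+1)$. So on $\mathcal G$,
$$|\theta_j(t)-\mu_j|\le W\sigma_j(t)\qquad\text{for all }j\text{ and }t\le T.\tag{3}$$

Fix a reference joint arm $b$ and $0<\delta\le\rho$. Put $N=(2\rho W/\delta)^2$, and let $U_t=\{j\in b:n_j(t)+1\le N\}$ be the under-sampled part of $b$. Define
$$O_t=\Big\{\sum_{j\in U_t}\theta_j(t)\ge\sum_{j\in U_t}\mu_j\Big\},$$
$$D_t=\Big\{\theta_a(t)<\sum_{j\in U_t}\mu_j+\sum_{j\in b\setminus U_t}\theta_j(t)\ \text{ for every joint arm }a\text{ disjoint from }U_t\Big\}.$$

**Lemma C.1.**

(a) Suppose $p>0$ depends only on $X$, and $\mathbb P(O_t\mid\mathcal F_{t-1})\ge p$ for all $t\le T$. Then $\mathbb E\big[\sum_{t\le T}\mathbb I\{D_t\}\mid X\big]\le\rho N/p$.

(b) On $\mathcal G\setminus D_t$, if $\mu_b-\mu_{a_t}\ge\delta$, then $\mu_b-\mu_{a_t}\le2W\sum_{j\in a_t}\sigma_j(t)$.

We apply this with $b=\mathbf 1$ and $\delta_i=2\rho\cdot2^{-i}$, for those $i\ge1$ with $2\delta_i\ge\Delta_{\min}$. Write $D_t^i$ for the corresponding event. Every suboptimal round has a *level* $i$, defined by $\Delta_{a_t}\in(\delta_i,2\delta_i]$. The regret outside $\mathcal G$ is at most $2\rho/T\le1$. Therefore
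$$R_T\le1+I_1+I_2,\qquad I_1=\sum_i2\delta_i\,\mathbb E\sum_{t\le T}\mathbb I\{D_t^i\},\tag{4}$$
where $I_2$ is the expected regret on $\mathcal G$ from rounds in which $D_t^i$ fails at the round's own level.

### C.1 Bounding term $I_1$

Let $x_{j,s}=(S_{j,s}+1)_+/(s+1)$. The deficit $\mu_j-\hat\mu_{j,s}$ is at most $x_{j,s}$ for the posterior mean, and at most $2x_{j,s}$ for the plain average. Define
$$Z=\max_{\emptyset\ne U\subseteq\mathbf 1}\ \max_{0\le s_j<T}\ \frac{\sum_{j\in U}x_{j,s_j}}{\sqrt{\sum_{j\in U}(s_j+1)^{-1}}}.$$
This variable depends only on $X$.

**Lemma C.2.** For $z\ge2$ and $0<\eta\le1/2$,
$$\mathbb P(Z>z)\le5z\ell\,(2/\eta)^\rho e^{-(1-\eta)z^2/2},\qquad \mathbb E\big[(1+Z)e^{(1-\eta)Z^2/2}\big]\le\ell\,(C/\eta)^{\rho+2}.$$

For $z\ge0$, let $p(z)$ be the infimum of $\mathbb P\big(\sqrt c\sum_{i\le\rho}\sigma_iB_iG_i\ge z\sqrt v\big)$ over weights $\sigma_i\ge0$ with $v=\sum_i\sigma_i^2>0$. Here the $B_i$ and $G_i$ are distributed as in the algorithm.

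**Lemma C.3.** The value $p(z)$ is at least each of the following:

(i) $\epsilon^k\,Q\big(z\sqrt{\gamma/k}\big)$, for $k=1,\dots,\rho$;

(ii) $\frac\epsilon2\,Q\big(z\sqrt{2/(c\epsilon)}\big)$;

(iii) $\epsilon\big(1+\frac1{\epsilon g}\big)^{-\rho/g}Q\big(z\sqrt{g/c}\big)$, for integers $g\ge1$.

By the definition of $Z$, Lemma C.1(a) applies with $p=p(Z)$ for the posterior mean and with $p=p(2Z)$ for the plain average. Put $Y=\min\{T,1/p\}$. Since $\rho N\ge1$,
$$I_1\le2\,\mathbb E\sum_i\min\big\{\delta_iT,\ 4\rho^3W^2Y/\delta_i\big\}.$$
For any $y>0$, summing two geometric series gives $\sum_i\min\{\delta_iT,y/\delta_i\}\le4\sqrt{Ty}$. Also $\sum_i1/\delta_i\le4/\Delta_{\min}$. Thus
$$I_1\le\min\Big\{16\rho^{3/2}W\sqrt T\,\mathbb E\sqrt Y,\ \ \frac{32\rho^3W^2\,\mathbb EY}{\Delta_{\min}}\Big\}.\tag{5}$$

### C.2 Bounding term $I_2$

By Lemma C.1(b), each round counted in $I_2$ costs at most $2W\sum_{j\in a_t}\sigma_j(t)$. The sum over rounds is at most $4W\sum_j\sqrt{n_j(T+1)}$, and $\sum_jn_j(T+1)=\rho T$. Cauchy–Schwarz gives the first bound in (6).

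Alternatively, charge the round to its least-pulled local arm $j$. The charge is at most $2\rho W\sigma_j(t)$, so it occurs only while $n_j(t)+1\le(2\rho W/\Delta_{\min})^2$. Summing the charges gives the second bound:
$$I_2\le\min\Big\{4W\sqrt{\rho A_{\rm loc}T},\ \ \frac{8\rho^2W^2A_{\rm loc}}{\Delta_{\min}}\Big\}.\tag{6}$$

### C.3 Putting Everything Together

It remains to bound the moments of $Y$. Recall $H$ from (2).

**Lemma C.4.** For $u\ge0$, the value $H(u)$ is at most each of $\kappa(\gamma)L+2u$, $\ \kappa(2\gamma)L+u$, and $\rho L+u$.

**Proof of Theorem 1.** Lemmas C.3(i) and F.1 give
$$1/p(Z)\le C\rho(1+Z)e^{H(Z^2/2)}.$$

For part 1, take $\eta=1/(2+2L)$. Average the first and third bounds of Lemma C.4 with weights $1-2\eta$ and $2\eta$ to obtain
$$H(u)\le\kappa(\gamma)L+\rho+2(1-\eta)u.$$
Lemma C.2 then yields $\mathbb E\sqrt Y\le\ell\,(C(1+L))^{\rho+2}\epsilon^{-\kappa(\gamma)/2}$.

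For part 2, take $\eta=1/(2\ell)$. The second bound of Lemma C.4 gives
$$Y\le T^\eta p(Z)^{-(1-\eta)}\le C\rho\,\epsilon^{-\kappa(2\gamma)}(1+Z)e^{(1-\eta)Z^2/2}.$$
Hence $\mathbb EY\le(C\ell)^{\rho+3}\epsilon^{-\kappa(2\gamma)}$.

Substituting into (4)–(6), and using $\Delta_{\min}\le2\rho$ to absorb the additive $1$, proves both parts. ∎

**Proof of Theorem 2.** Now $c=\ell$ and $W=13\ell$. By Lemma C.2 with $\eta=1/2$, we have $2Z\le z_0:=C\sqrt{\rho+\ell}$ with probability at least $1-1/T$. So $\mathbb E\sqrt Y\le1+\sqrt{Y_0}$, where $Y_0=\min\{T,1/p(z_0)\}$. By (4)–(6),
$$R_T\le C\ell\sqrt{(\rho A_{\rm loc}+\rho^3Y_0)T}.$$
Since $\rho^3\le\min\{C^\rho,e^{C\Phi}\}$, it suffices to prove $Y_0\le C^\rho/\epsilon$ and $Y_0\le e^{C\Phi}$. We use $\log(1/Q(x))\le C(1+x^2)$ throughout.

*First bound.* If $\ell\le\rho$, then $Y_0\le e^\rho$. Otherwise $z_0^2/c\le C$, and Lemma C.3(i) with $k=1$ gives $\log Y_0\le L+C\rho$.

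*Second bound.* If $\ell\le\Phi$, then $Y_0\le e^\Phi$. Otherwise $z_0^2/c\le C(1+\rho/\phi)$, and there are two cases.

If $\rho\epsilon^3\ge1$, then $1/\epsilon\le\phi$ and $\rho/(\phi\epsilon)=\phi$. Lemma C.3(ii) gives
$$\log Y_0\le\log(2/\epsilon)+C(1+\rho/\phi)/\epsilon\le C\Phi.$$

If $\rho\epsilon^3<1$, take $g=\lceil\phi^2/\rho\rceil$. Since $\phi^2/\rho=\sqrt{\phi\lambda}\ge\rho^{1/3}$, we have
$$g\le\phi+\lambda\le3\Phi,\qquad \frac{g\rho}\phi\le2\phi,\qquad\frac\rho g\le\frac\phi\lambda,\qquad\log\Big(1+\frac1{\epsilon g}\Big)\le\lambda.$$
Lemma C.3(iii) gives $\log Y_0\le L+\phi+Cg(1+\rho/\phi)\le C\Phi$. ∎

## Appendix D. Proof of Supporting Lemmas

### D.1 Proof of Lemma C.1

(a) Given $\mathcal F_{t-1}$, the event $O_t$ depends on the perturbations inside $U_t$, and $D_t$ depends on those outside. They are therefore conditionally independent, and
$$p\,\mathbb P(D_t\mid\mathcal F_{t-1})\le\mathbb P(D_t\cap O_t\mid\mathcal F_{t-1}).$$
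On $D_t\cap O_t$, the arm $b$ strictly beats every joint arm disjoint from $U_t$. So $a_t$ contains an element of $U_t$. Each $j\in b$ can be pulled at most $N$ times while it belongs to $U_t$, so this happens at most $\rho N$ times. Summing over $t$ proves (a).

(b) If $D_t$ fails, then (3) gives
$$\theta_{a_t}(t)\ge\sum_{j\in U_t}\mu_j+\sum_{j\in b\setminus U_t}\theta_j(t)\ge\mu_b-\frac{\rho W}{\sqrt N}=\mu_b-\frac\delta2.$$
Also $\theta_{a_t}(t)\le\mu_{a_t}+W\sum_{j\in a_t}\sigma_j(t)$. Combine these with $\delta\le\mu_b-\mu_{a_t}$. ∎

### D.2 Proof of Lemma C.2

For $h>0$ and $j\in\mathbf 1$, define
$$V_j(h)=\sup_{s\ge0}\Big(\frac{S_{j,s}+1-1/h}{h(s+1)}\Big)_+,\qquad\text{so that}\qquad x_{j,s}\le hV_j(h)+\frac1{h(s+1)}.\tag{7}$$
If $V_j(h)>y>0$, then $S_{j,s}>hys+(hy+1/h-1)$ for some $s$. By Lemma F.2,
$$\mathbb P(V_j(h)>y)\le e^{-2y+2hy(1-hy)}\le e^{1/2-2y}.$$
So $2V_j(h)$ is stochastically dominated by $1/2$ plus a standard exponential variable, and $\mathbb Ee^{2(1-\eta)V_j(h)}\le2/\eta$.

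Put $V=(z^2-1)/4$. Independence across $j$ and Markov's inequality give
$$\mathbb P\Big(\sum_{j\in\mathbf 1}V_j(h)>V\Big)\le e^{1/2}(2/\eta)^\rho e^{-(1-\eta)z^2/2}.\tag{8}$$

Consider the grid $h_i=(1+1/z)^i/\sqrt{TV}$ for integers $0\le i\le2z\ell$. It has at most $3z\ell$ points. Suppose $\sum_jV_j(h_i)\le V$ at all of them.

Take any $U$ and $(s_j)$ in the definition of $Z$, and put $v=\sum_{j\in U}(s_j+1)^{-1}\in[1/T,T]$. Some grid point has $\beta:=\sqrt{v/V}/h_i\in[1,1+1/z]$. By (7),
$$\Big(\sum_{j\in U}x_{j,s_j}\Big)^2\le\Big(h_iV+\frac v{h_i}\Big)^2=vV\big(4+(\beta-\beta^{-1})^2\big)\le4vV(1+z^{-2})\le vz^2.$$
Hence $Z\le z$. A union bound over the grid in (8) proves the tail bound.

For the moment bound, let $f(z)=(1+z)e^{(1-\eta)z^2/2}$. Then $f'(z)\le2z^2e^{(1-\eta)z^2/2}$ for $z\ge2$. The tail bound with $\eta/2$ in place of $\eta$ gives
$$\mathbb Ef(Z)\le f(2)+10\ell(4/\eta)^\rho\int_0^\infty z^3e^{-\eta z^2/4}\,dz\le3e^2+80\ell(4/\eta)^\rho\eta^{-2}.\qquad∎$$

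### D.3 Proof of Lemma C.3

Sort the weights in decreasing order and let $\Sigma=\sum_iB_i\sigma_i^2$. Given the coins, the perturbation is $\mathcal N(0,c\Sigma)$. So for every $\alpha>0$, the probability in the definition of $p(z)$ is at least
$$\mathbb P(\Sigma\ge\alpha v)\,Q\big(z/\sqrt{c\alpha}\big).$$

(i) If $B_1=\dots=B_k=1$, then $\Sigma\ge kv/\rho$.

(ii) Since $0\le\Sigma\le v$ and $\mathbb E\Sigma=\epsilon v$, we have $\mathbb P(\Sigma\ge\epsilon v/2)\ge\epsilon/2$.

(iii) Consider the disjoint blocks $\{(i-1)g+2,\dots,ig+1\}$ for integers $1\le i\le(\rho-1)/g$. Each contains a successful coin with probability at least $1-e^{-\epsilon g}\ge\epsilon g/(1+\epsilon g)$. If all of them do and $B_1=1$, then $\Sigma\ge\sum_{i\ge0}\sigma_{ig+1}^2\ge v/g$, where weights with index above $\rho$ are zero. ∎

### D.4 Proof of Lemma C.4

The third bound follows by taking $k=\rho$, since $\gamma\le\rho$.

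For $\alpha\in\{1,2\}$, the function $H(u)-\alpha u$ is concave and piecewise linear, with final slope $\gamma/\rho-\alpha\le0$. Its maximum is attained at zero or at a breakpoint, that is, at $u=Lk(k+1)/\gamma$ for some $0\le k<\rho$. With $r=2k+1$, this point has $H(u)=rL$ and $u=L(r^2-1)/(4\gamma)$. The maximum is therefore at most $\kappa(2\gamma/\alpha)L$. ∎

## Appendix E. Proof of the Lower Bounds

### E.1 A Trap on Every Connected Hypergraph

Label two arms of each agent $0$ and $1$. Let $\mathbf 0$ and $\mathbf 1$ be the two corresponding constant joint arms, and call all other joint arms *mixed*. For $0<\Delta\le1/2$, define an instance as follows:

- The local arms of $\mathbf 1$ pay $\mathcal N(\Delta/\rho,1)$.
- The local arms of $\mathbf 0$ pay $0$.
- All other local arms pay $-1$.

By connectivity, every mixed arm contains a local arm of the third kind, so its mean is at most $\Delta-1\le-1/2$. Thus $\mathbf 1$ is the unique optimal arm and $\Delta_{\min}=\Delta$.

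**Lemma E.1.** There is a universal constant $C_1$ with the following property. Let $15c\epsilon\le1$, let $r\ge1$ be odd, and let $T\ge A_{\rm loc}\epsilon^{-r}$. Put
$$L'=\log\frac1{2c\epsilon},\qquad u=\frac{L'(r^2-1)}{4\gamma},\qquad q=e^{\gamma-rL'}.$$
If $u\le\ell$ and $1/q\ge C_1c\rho^3\ell^3$, then some $\Delta\in(0,1/2]$ satisfies
$$\Delta^2\ge\frac1{Cc\rho^2\ell^4\,Tq}\qquad\text{and}\qquad R_T\ge\frac{e^{-u}\Delta T}{C\sqrt\ell}.$$

**Proof.** For a large universal constant $C_0$, set
$$z=\sqrt{\lceil2u\rceil+1},\qquad N=(4\rho W)^2,\qquad M=\lceil30A_{\rm loc}N\rceil,$$
$$w=\lceil C_0c\rho^3\ell^2\,Tq\rceil,\qquad n=wz^2,\qquad\Delta=\frac1z\sqrt{\frac\rho n}.$$
We have $Tq\ge T\epsilon^r\ge A_{\rm loc}$ and $1\le z^2\le4\ell$. Choosing first $C_0$ and then $C_1$ large ensures
$$w\ge169\rho\ell M,\qquad w\ge40Tq,\qquad n+w\le T/2.\tag{9}$$
In particular, $T\ge C_0$ and $\Delta\le1/2$. The identity $\Delta^2=\rho/(wz^4)$ gives the first claim.

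*Step 1: a persistent deficit.* The process $\bar S_s=\sum_{j\in\mathbf 1}S_{j,s}$ is a centered Gaussian random walk with step variance $\rho$. Let $\mathcal E$ be the intersection of $\mathcal G_1$ with the two independent events
$$\bar S_n\ge(z+7/z)\sqrt{\rho n},\qquad\min_{0\le s\le w}(\bar S_{n+s}-\bar S_n)\ge-2\sqrt{\rho w}.$$
The second has probability at least $3/4$ by Kolmogorov's inequality. By Lemma F.1,
$$\mathbb P(\mathcal E)\ge\tfrac34Q(z+7/z)-2T^{-6}\ge\frac{e^{-u}}{C\sqrt\ell}.\tag{10}$$
The term $2T^{-6}$ is absorbed because $e^{-u}\ge1/T$ and $T\ge C_0$.

On $\mathcal E$, every $s\in[n,n+w]$ satisfies
$$\frac{\bar S_s}s\ge\frac{z+5/z}{1+z^{-2}}\sqrt{\frac\rho n}\ge z\sqrt{\frac\rho n}+2\Delta.$$
Let $s_j\in[s,s+M]$ for each $j\in\mathbf 1$. Write $\omega=1$ for the posterior mean and $\omega=0$ for the plain average. By $\mathcal G_1$ and (9),
$$\Big|\frac{S_{j,s_j}}{s_j+\omega}-\frac{S_{j,s}}s\Big|\le\sqrt{18\ell}\Big(\frac{\sqrt M}n+\frac{2M}{n^{3/2}}\Big)\le\frac{13\sqrt{\ell M}}n\le\frac\Delta\rho.$$
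Since $\hat\mu_{j,s_j}\le\Delta/\rho-S_{j,s_j}/(s_j+\omega)$, we conclude that
$$\sum_{j\in\mathbf 1}\hat\mu_{j,s_j}\le-z\sqrt{\rho/n}.\tag{11}$$
In Steps 2 and 3 we condition on a table $X\in\mathcal E$.

*Step 2: mixed arms are rarely pulled.* Apply Lemma C.1 with $b=\mathbf 0$ and $\delta=1/2$, which gives the value of $N$ above. The estimates of the local arms of $\mathbf 0$ are always exact, so symmetry allows $p=1/2$. We count mixed pulls in three parts.

- The expected number of rounds in which $D_t$ holds is at most $2\rho N\le A_{\rm loc}N$.
- On $\mathcal G_2\setminus D_t$, Lemma C.1(b) shows that a mixed pull contains a local arm with $n_j(t)+1\le N$. There are at most $A_{\rm loc}N$ such rounds.
- The failure of $\mathcal G_2$ contributes at most $1$ in expectation.

So the expected number of mixed pulls is at most $3A_{\rm loc}N$. It exceeds $M$ with probability at most $0.1$.

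*Step 3: the optimal arm is rarely pulled inside the trap.* Call a round *trapped* if, before it, $\mathbf 1$ has been pulled $s\in[n,n+w)$ times and mixed arms at most $M$ times. In such a round, every local arm of $\mathbf 1$ has a count in $[s,s+M]$. By (11), pulling $\mathbf 1$ requires
$$\sum_{j\in\mathbf 1}\xi_j(t)-\sum_{j\in\mathbf 0}\xi_j(t)\ge z\sqrt{\rho/n}.\tag{12}$$
By symmetry, (12) has conditional probability at most $1/2$. So the first $w+M$ trapped rounds contain at most $(w+M)/2$ pulls of $\mathbf 1$ in expectation.

Now consider trapped round number $w+M+h$, where $h\ge1$. Fewer than $w$ of the earlier trapped rounds pulled $\mathbf 1$, and at most $M$ pulled a mixed arm. So $\mathbf 0$ has at least $h$ pulls.

Let $k\sim\mathrm{Bin}(2\rho,\epsilon)$ count the successful coins in (12). Given the past and the coins, the left side is a centered Gaussian with variance at most $ck/\min\{h,n\}$. Hence (12) has probability zero if $k=0$, and otherwise at most
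$$\exp\Big(-\frac{\gamma z^2\min\{h,n\}}{2kn}\Big).$$
Summing over $1\le h\le n$ and averaging over $k$ gives at most
$$\frac{2n\,\mathbb Ek}{\gamma z^2}=4c\epsilon w\le\frac{4w}{15}.$$

For each $h>n$, since $z^2\ge2u$, the probability is at most
$$\sum_{k\ge1}\frac{(2\rho\epsilon)^k}{k!}e^{-\gamma u/k}=\sum_{k\ge1}\frac{\gamma^k}{k!}\exp\Big(-L'\Big(k+\frac{r^2-1}{4k}\Big)\Big)\le e^{\gamma-rL'}=q.$$
The last step uses that $r$ is odd. Indeed, $k+\frac{r^2-1}{4k}\ge r$ is equivalent to $(2k-r)^2\ge1$.

By (9), the expected number of pulls of $\mathbf 1$ in trapped rounds is at most
$$\frac{w+M}2+\frac{4w}{15}+Tq\le0.8w.$$
So this number reaches $w$ with probability at most $0.8$.

*Step 4: the regret.* If there are at most $M$ mixed pulls and at least $n+w$ pulls of $\mathbf 1$, then $w$ of the latter occur in trapped rounds. By Steps 2 and 3, given any $X\in\mathcal E$, the arm $\mathbf 1$ is pulled fewer than $n+w\le T/2$ times with probability at least $0.1$. Hence $R_T\ge\mathbb P(\mathcal E)\Delta T/20$, and (10) completes the proof. ∎

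### E.2 Proof of Theorem 3

*Part 1.* Some group has at least $A_{\rm loc}/\rho$ local arms. As in Jin et al. (2024), give all other groups reward zero and apply Lemma F.4. This yields an instance with
$$R_T\ge\sqrt{A_{\rm loc}T/\rho}\,/\,C\ge\sqrt T/C.\tag{13}$$

It remains to obtain the term $\Lambda=(15c\epsilon)^{-\kappa(\gamma)}$. If $\Lambda\le C_1c\rho^3\ell^3$, then (13) already suffices. Otherwise $15c\epsilon<1$.

In that case, take $r=2\lceil\gamma/2\rceil-1\le\lceil\gamma\rceil$ in Lemma E.1. Then $2u=L'(r-\kappa(\gamma))\le rL\le\ell$. Since $\gamma\le2\kappa(\gamma)$ and $2e^2<15$,
$$\frac{e^{-2u}}q=e^{-\gamma}(2c\epsilon)^{-\kappa(\gamma)}\ge\Lambda.$$
In particular $1/q\ge\Lambda$, so the lemma applies. It gives
$$R_T\ge\frac{e^{-u}\sqrt{T/q}}{C\sqrt{c\rho^2\ell^5}}\ge\frac{\sqrt{\Lambda T}}{C\sqrt{c\rho^2\ell^5}}.$$
Take whichever of the two instances has larger regret.

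*Part 2.* Put $\Lambda=(15c\epsilon)^{-\kappa(2\gamma)}$. Some local arm is pulled in round 1 with probability at most $1/2$. Giving it reward $1$ and all others reward $0$ yields $\Delta_{\min}=1$ and $R_T\ge1/2$. This suffices if $\Lambda\le C_1c\rho^3\ell^3$.

Otherwise $15c\epsilon<1$, and we take $r=2\lceil\gamma\rceil-1\le\lceil2\gamma\rceil$. Now $u=L'(r-\kappa(2\gamma))\le\ell$. Since $\gamma\le\kappa(2\gamma)$,
$$e^{-u}/q=e^{-\gamma}(2c\epsilon)^{-\kappa(2\gamma)}\ge\Lambda.$$
Lemma E.1 applies again and gives
$$R_T\,\Delta_{\min}\ge\frac{e^{-u}\Delta^2T}{C\sqrt\ell}\ge\frac\Lambda{Cc\rho^2\ell^{9/2}}.\qquad∎$$

### E.3 Proof of Theorem 4

Take a hub agent and $m'=\lceil3\rho^{1/3}\rceil$ other agents. Since $\binom{m'}3\ge(m'/3)^3\ge\rho$, we can form $\rho$ distinct groups, each consisting of the hub and three others. Discard any unused agents.

One of the hub's two arms is chosen in round 1 with probability at most $1/2$. Call it *good*. Every group pays $1$ if the hub plays the good arm, and $1/2$ otherwise.

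Suppose round 1 does not use the good arm. Until it is used, every joint arm containing it has total estimate $0$, while $a_1$ has total estimate at least $\rho/4$. Its first use therefore requires
$$\Big|\sum_{j\in a}\xi_j(t)\Big|\ge\rho/8\quad\text{for some joint arm }a.\tag{14}$$
We show that, given round 1, the event (14) occurs in some later round with probability at most $1/2$. The good arm is then never used with probability at least $1/4$, which gives $R_T\ge\rho T/8$.

*Case $L>4\phi$.* Here $1\le\ell\le L/4000$ and $\log\rho\le\sqrt\rho\le L/4$. The probability that any coin succeeds in rounds $2,\dots,T$ is at most $16\rho T\epsilon\le1/2$.

*Case $L\le4\phi$.* Here $1\le c=\ell\le\phi/1000$. Put $k=e^2\rho^2/\phi^2$. Lemma F.3 gives $\mathbb P(\mathrm{Bin}(\rho,\epsilon)\ge k)\le e^{-\phi}$, as follows.

- If $\rho\epsilon^3\ge1$, then $k=e^2\rho\epsilon\ge\phi$, and the bound in Lemma F.3 equals $e^{-k}$.
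- If $\rho\epsilon^3<1$, then $k=e^2\phi/\lambda$ and $\log\frac k{e\rho\epsilon}=\frac13(\lambda+2-2\log\lambda)\ge\lambda/5$. The bound is then at most $\exp(-e^2\phi/5)$.

Given fewer than $k$ successful coins in $a$, the sum in (14) is a centered Gaussian with variance at most $ck$. Its absolute value reaches $\rho/8$ with probability at most
$$\exp\Big(-\frac{\rho^2}{128ck}\Big)=\exp\Big(-\frac{\phi^2}{128e^2c}\Big)\le e^{-\phi}.$$
Since $\phi\ge1000$, we have $\rho^{1/3}\le\phi^{2/3}\le\phi/10$. So there are at most $2^{m'+1}\le4e^{\phi/4}$ joint arms. A union bound over rounds and joint arms gives $8Te^{-3\phi/4}\le1/2$. ∎

## Appendix F. Auxiliary Lemmas

**Lemma F.1** (Gaussian tails; Abramowitz and Stegun, 1964). For $x\ge0$,
$$\frac{e^{-x^2/2}}{C(1+x)}\le Q(x)\le\frac12e^{-x^2/2}.$$

**Lemma F.2** (Line crossing; see Howard et al., 2020). Let $S_s$ be the partial sums of independent, centered, 1-subgaussian variables. For $\alpha>0$ and real $\beta$,
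$$\mathbb P(\exists s\ge0:\ S_s>\alpha s+\beta)\le e^{-2\alpha\beta}.$$
This is Ville's inequality for the supermartingale $\exp(2\alpha S_s-2\alpha^2s)$.

**Lemma F.3** (Chernoff bound). For real $k\ge\rho\epsilon$, we have $\mathbb P(\mathrm{Bin}(\rho,\epsilon)\ge k)\le(e\rho\epsilon/k)^k$.

**Lemma F.4** (Auer et al., 2002). For $T\ge K\ge2$, every policy has expected regret at least $\sqrt{KT}/C$ on some $K$-armed Bernoulli bandit.
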